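# Breiman's forests and their kernel estimates: a sharp threshold in mtry for depth-limited trees

Claude

*Autonomous unpublished manuscript*

**Abstract.** A random forest averages the means of its leaves. Pooling the observations in these leaves instead gives a kernel estimate, called KeRF, whose kernel is the connection function of the forest. Simulations have suggested that the two estimates are interchangeable for Breiman's algorithm. We study this question for CART trees of depth $k$, grown with or without bootstrap, in fixed dimension $d$. We assume Gaussian noise, a continuous positive design density, and a continuous regression function whose variations CART can detect, as it can for all additive functions.

If $k\to\infty$ and $2^k(\log n)^9=o(n)$, the forest is consistent for every value of mtry, and we prove that the infinite KeRF is consistent when mtry $\ge d/2$. This threshold is exact. For every mtry $<d/2$ and $k\le(\log_2 n)/6$, the infinite KeRF is inconsistent for $m(\mathbf x)=x_1$ under a suitable design. For $5\le$ mtry $\le d/3$, it is inconsistent at all depths $k\le\log_2 n$ for a Lipschitz function under the uniform design. More generally, when trees are weighted by the power $\gamma$ of their leaf size, the threshold is mtry$/d=1-2^{-\gamma}$.

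*Index Terms* — Random forests, kernel methods, CART, connection function, consistency.

*Mathematics Subject Classification*: 62G08, 62G20.

## 1 Introduction

The forests of Breiman (2001) average CART trees (Breiman et al., 1984). Each tree is grown on a resample of the data, and each node chooses its cut among mtry coordinates drawn at random. A common way to interpret the result is through the *connection function* $K_n(\mathbf x,\mathbf z)$, the proportion of trees in which $\mathbf x$ and $\mathbf z$ share a leaf. The forest is then viewed as a kernel method that has learned its kernel (Breiman, 2000; Geurts et al., 2006; Olson and Wyner, 2018).

Scornet (2016) made this view precise. If the observations in the leaves containing $\mathbf x$ are pooled before they are averaged, one obtains exactly the kernel estimate

$$
\frac{\sum_{i=1}^n Y_i\,K_n(\mathbf x,\mathbf X_i)}{\sum_{i=1}^n K_n(\mathbf x,\mathbf X_i)},\tag{1}
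$$

which he called KeRF. Pooled leaves had also been used for survival trees by Hothorn et al. (2004). Scornet proved that a forest and its KeRF are close when all leaves have nearly the same size. He observed in simulations that Breiman's forest and its KeRF have similar risks, and he suggested that an infinite KeRF should be more accurate than a finite one.

Later theory has mostly concerned partitions drawn independently of the data (Arnould et al., 2023; Iakovidis and Arcozzi, 2024; Clemens-Sewall and O'Reilly, 2026). The recent preprint arXiv:2612.09941 also studies pooled leaves, and leaves open their rates when the cuts depend on the responses and the leaves are small. For the averaged forest, in contrast, consistency with CART trees of limited depth is well understood (Scornet et al., 2015; Chi et al., 2022; Elie-Dit-Cosaque and Maume-Deschamps, 2022; Klusowski and Tian, 2024). The usual argument bounds the risk of the forest by that of one tree. It does not apply to KeRF, where a small proportion of trees with large leaves can outweigh all the others.

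Our aim is to decide when Breiman's forest of depth $k$ can be replaced by the kernel estimate (1). Under the assumptions of Section 2, the answer is governed by the ratio mtry$/d$.

- If mtry $\ge d/2$, the infinite KeRF is consistent, and so asymptotically equivalent to the forest, whenever $k\to\infty$ and $2^k(\log n)^9=o(n)$.
- If mtry $<d/2$, there are simple models in which the forest is consistent and its infinite KeRF is not. This holds for depths tending to infinity with $k\le(\log_2 n)/6$. For the usual choice mtry $=\lfloor d/3\rfloor$ with $d\ge15$, the KeRF fails at every depth up to $\log_2 n$.
- In these models the failure is caused by adding trees. It sets in at about $(1-\text{mtry}/d)^{-k}$ trees.

The value $1/2$ comes from comparing two exponentials. A tree of depth $k$ has at most $2^k$ leaves, so a typical point lies in a leaf of mass at least of order $2^{-k}$. On the other hand, a given coordinate is never offered along a path with probability $(1-\text{mtry}/d)^k$, and the resulting leaf can keep a mass of order one. Pooling weights each leaf by its probability times its mass, so the larger of these two exponentials prevails. At mtry $=d/2$ they are equal, and we settle this case by a covering argument for rectangles.

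Section 2 defines the estimates and states the assumptions. Section 3 contains the consistency theorem. Section 4 gives the two counterexamples and the resulting characterization. All proofs are in Section 5.

## 2 Notation and definitions

### 2.1 Breiman's trees of level $k$

The sample $\mathcal D_n$ consists of $n$ independent copies of a pair $(\mathbf X,Y)$ with values in $[0,1]^d\times\mathbb R$. We write $\mu$ for the law of $\mathbf X$ and $m(\mathbf x)=\mathbb E[Y\mid\mathbf X=\mathbf x]$. A *box* is a product of intervals. For a box $A$ of positive mass, $m_A=\mathbb E[Y\mid\mathbf X\in A]$.

The dimension $d$ and the parameter mtry $=q\in\{1,\dots,d\}$ are fixed. We put

$$p=1-q/d .$$

A tree is grown on a *resample*, which is either $\mathcal D_n$ itself or a bootstrap sample of size $n$. At each cell of level $0,\dots,k-1$, a set of $q$ coordinates is drawn uniformly, independently of everything else. These coordinates are said to be *offered*. The cell is cut along an offered coordinate so as to maximize the CART criterion

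$$\frac{n_Ln_R}{n_L+n_R}\,(\bar Y_L-\bar Y_R)^2 ,$$

where $n_L,n_R$ and $\bar Y_L,\bar Y_R$ are the numbers of resampled points and their mean responses in the two children. Cuts are placed midway between consecutive values, and ties are broken by a fixed rule. A cell with only one distinct point passes unchanged to the next level.

We write $\Theta$ for the randomness of one tree, $A_u(\mathbf x)$ for the cell of level $u$ containing $\mathbf x$, and $Q_u(\mathbf x)$ for the set offered at that cell. The symbols $\mathbb E_\Theta$ and $\mathbb P_\Theta$ refer to $\Theta$ given $\mathcal D_n$.

### 2.2 Forests, KeRF and leaf-size weights

Let $N(A)$ be the number of observations in $A$ and $\bar Y(A)$ their mean response. They may be computed on the resample, with multiplicities, or on $\mathcal D_n$. All results hold under both conventions. In both cases every leaf satisfies $1\le N\le n$.

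For $M<\infty$, let $\langle\cdot\rangle$ denote the average over $M$ trees that are independent given $\mathcal D_n$. For $M=\infty$, let $\langle\cdot\rangle=\mathbb E_\Theta$. For a fixed $\gamma\ge0$, define

$$
m^{(\gamma)}_{M,n}(\mathbf x)=\frac{\big\langle N(A_k(\mathbf x))^\gamma\;\bar Y(A_k(\mathbf x))\big\rangle}{\big\langle N(A_k(\mathbf x))^\gamma\big\rangle}.\tag{2}
$$

The choice $\gamma=0$ is Breiman's forest, and $\gamma=1$ is Breiman KeRF. When the leaves are filled with $\mathcal D_n$, the latter is the kernel estimate (1) with $K_n(\mathbf x,\mathbf z)=\langle\mathbf 1_{\mathbf z\in A_k(\mathbf x)}\rangle$ (Scornet, 2016, Propositions 1 and 2).

Both $k$ and $M$ may depend on $n$. An estimate is *consistent* if $\mathbb E[m^{(\gamma)}_{M,n}(\mathbf X)-m(\mathbf X)]^2\to0$.

### 2.3 Assumptions

**(H1)** *The vector $\mathbf X$ has a continuous positive density $f$ on $[0,1]^d$, the function $m$ is continuous, and $Y-m(\mathbf X)$ is a centred Gaussian variable independent of $\mathbf X$.*

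Suppose that a box $A$ is cut at position $t$ along coordinate $j$ into boxes $L$ and $R$. The square root of the population CART criterion is

$$
G(A,j,t)=\frac{\sqrt{\mu(L)\mu(R)}}{\mu(A)}\,|m_L-m_R|,\qquad G_j(A)=\sup_tG(A,j,t).
$$

It depends on $m$ only through the *profile* $t\mapsto\mathbb E[Y\mid\mathbf X\in A,\,X_j=t]$. Let $\operatorname{osc}(A)=\sup_Am-\inf_Am$. The second assumption says that CART can see the variations of $m$.

**(H2)** *For every $\varepsilon>0$, the infimum of $\max_jG_j(A)$ over the boxes of positive volume with $\operatorname{osc}(A)\ge\varepsilon$ is positive.*

This is close to the condition used by Elie-Dit-Cosaque and Maume-Deschamps (2022). The next proposition shows that it is mild.

**Proposition 1.** *Assume (H1). Then (H2) holds in each of the following cases.*

*(a) The function $m$ is additive.*

*(b) The sufficient impurity decrease condition of Chi et al. (2022) holds: for some constant $C$ and all boxes $A$, $\operatorname{Var}[m(\mathbf X)\mid\mathbf X\in A]\le C\max_jG_j(A)^2$.*

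*(c) The density $f$ is Lipschitz and $m(\mathbf x)=m_0(\mathbf x)+\sum_{j=1}^d\sum_{l=1}^{2d-1}a_{jl}x_j^l$, where $m_0$ is any Lipschitz function and $(a_{jl})$ lies outside a Lebesgue-null set depending on $m_0$ and $f$.*

For a Lipschitz density, (c) says that almost every Lipschitz function satisfies (H2), in the sense of Hunt et al. (1992).

## 3 Consistency of Breiman KeRF

**Theorem 3.1.** *Assume (H1) and (H2). Let $k\to\infty$ with $2^k(\log n)^9/n\to0$. Then $m^{(\gamma)}_{M,n}$ is consistent in each of the following cases.*

*(i) $q/d>1-2^{-\gamma}$, and $M$ is arbitrary, finite or infinite.*

*(ii) $q/d=1-2^{-\gamma}$ and $M=\infty$.*

*(iii) $q$ is arbitrary, and $M\le\theta^k$ for a constant $\theta\ge1$ with $\theta p<1$.*

**Breiman's forests.** For $\gamma=0$, case (i) covers every $q$. This is essentially known from the works cited in the introduction, and the condition on $k$ is that of Scornet et al. (2015).

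**Breiman KeRF.** For $\gamma=1$, the infinite KeRF is consistent as soon as $q\ge d/2$. In dimensions one and two this covers every $q$. The leaf sizes need not be comparable, so the comparison inequalities of Scornet (2016, Section 3) do not give this conclusion.

**Intermediate weights.** When $q=d/3$, every exponent $\gamma\le\log_2(3/2)\approx0.585$ gives a consistent infinite estimate. For example, one may weight each tree by the square root of its leaf size.

## 4 Two models where Breiman KeRF fails

In this section $d\ge2$, and the covariates are rescaled to $[-1,1]^d$, which does not affect the algorithm. We write $t^+=\max(t,0)$. The noise is as in (H1), with any fixed variance.

**Model 1.** The vector $\mathbf X$ is uniform and

$$m(\mathbf x)=\sum_{j=2}^d\big(x_1(2-x_j)-x_j^+\big).$$

**Model 2.** The regression function is $m(\mathbf x)=x_1$, and $\mathbf X$ has density

$$
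f(\mathbf x)=2^{-d}\Big[1-\eta\sum_{j=2}^d\big(w(x_1)\,x_j+x_1x_j^+\big)\Big],\qquad w(y)=\frac{y^2}2-\frac16,
$$

where $\eta>0$ is a sufficiently small constant depending only on $d$.

Model 1 is a Lipschitz model with uniform design, the setting in which Scornet (2016) proves consistency of the centred and uniform KeRF. Model 2 is linear, with weakly dependent covariates.

**Theorem 4.1.** *Both models satisfy (H1) and (H2). Suppose that $q/d<1-2^{-\gamma}$, and that either $M=\infty$ or $Mp^k\to\infty$. Then*

$$\liminf_{n\to\infty}\ \mathbb E\big[m^{(\gamma)}_{M,n}(\mathbf X)-m(\mathbf X)\big]^2>0$$

*in each of the following cases.*

*(i) In Model 1, if $k\le(q/5)\log_2n$ and $p^k\ge n^{-a\gamma}$ for a constant $0<a<q/(q+2)$.*

*(ii) In Model 2, if $k\le(\log_2n)/6$.*

**Range of depths.** Since $p>2^{-\gamma}$, the conditions in (i) hold whenever $k\le(\log_2n)/5$. If $\gamma=1$ and $5\le q\le d/3$, they hold for all $k\le\log_2n$, because then $p^k\ge n^{-0.585}$ and $q/(q+2)\ge5/7$. In that case no depth sequence allowed by Theorem 3.1 makes the infinite KeRF consistent.

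**Shape of the leaves.** As long as the first coordinate has not been cut, the profile along any other coordinate is a multiple of $t^+$, up to a constant. CART then cuts closer and closer to the kink without crossing it, and the cell keeps a mass of at least $2^{1-d}$. Once the first coordinate has been cut, the profiles near the corner $(1,-1,\dots,-1)$ become strictly monotone, and the cuts there roughly halve the cell. The trees that ignore $x_1$ are rare, but their leaves are large enough to carry a fixed share of the weight.

**Number of trees.** Suppose that $q<d/2$ and that the depth satisfies the conditions of both theorems. Then Breiman KeRF with $M=\lceil\theta^k\rceil$ trees is consistent in these models if $1\le\theta<1/p$, and inconsistent if $\theta>1/p$. In particular, an infinite KeRF can be worse than a single one of its trees.

The two theorems together give a characterization.

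**Corollary 4.2.** *Let $k\to\infty$ with $k\le(\log_2n)/6$. The following statements are equivalent.*

*(a) The estimate $m^{(\gamma)}_{\infty,n}$ is consistent in every model satisfying (H1) and (H2).*

*(b) In every such model, $\mathbb E\big[m^{(\gamma)}_{\infty,n}(\mathbf X)-m^{(0)}_{\infty,n}(\mathbf X)\big]^2\to0$.*

*(c) $q/d\ge1-2^{-\gamma}$.*

*For Breiman KeRF, condition (c) is mtry $\ge d/2$.*

These results concern trees stopped by depth. If a stopping rule keeps all leaf sizes within a constant factor of each other, Jensen's inequality bounds the risk of KeRF by a constant times the risk of one tree, and the present obstruction disappears. We make no claim about trees grown to a fixed node size, for which the forest itself can be inconsistent (arXiv:2612.06569).

## 5 Proofs

The letters $c$ and $C$ denote positive constants that may change from line to line. They do not depend on $n$, $k$, $M$, the cell or the point $\mathbf x$. Statements are made for $n$ large enough.

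**Proof of Proposition 1.** Consider closed boxes $A=\prod_j[a_j,b_j]$, allowing $a_j=b_j$. Parametrize $A$ by $x_j=a_j+(b_j-a_j)u_j$ with $\mathbf u\in[0,1]^d$, and give $\mathbf u$ the density proportional to $f(\mathbf x)$. This extends the profiles, the conditional variance and $G$ to degenerate boxes. The oscillation, the variance and the value of $G$ at a fixed relative cut position are continuous in $(\mathbf a,\mathbf b)$.

Hence $\max_jG_j$ is lower semicontinuous on the compact set $\{\operatorname{osc}\ge\varepsilon\}$. Moreover, $G_j(A)=0$ exactly when the $j$-th profile is constant. It is therefore enough to check the following property:

$$
\text{if all profiles of a closed box are constant, then } m \text{ is constant on that box.}\tag{3}
$$

(a) If all profiles are constant, $m$ is uncorrelated on $A$ with every function of one coordinate. Being a sum of such functions, it has variance zero, so it is constant on $A$.

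(b) By compactness, the variance is bounded away from zero on $\{\operatorname{osc}\ge\varepsilon\}$. This gives (H2) directly.

(c) Let $\varphi_j(t)=\sum_la_{jl}t^l$. Fix $j$ and the polynomials $\varphi_i$ for $i\ne j$. The $j$-th profile has the form $\varphi_j(t)+\psi_B(t)$, where $B$ is the cross-section of the box. The function $\psi_B$ does not involve $\varphi_j$, and it is Lipschitz in the $2d-2$ endpoints of $B$.

If this profile is constant on a nondegenerate interval, there are distinct rationals $t_0,\dots,t_{2d-1}$ such that

$$\varphi_j(t_l)-\varphi_j(t_0)=\psi_B(t_0)-\psi_B(t_l),\qquad 1\le l\le 2d-1 .$$

The left side is a linear bijection of the $2d-1$ coefficients of $\varphi_j$. As $B$ varies, the right side stays in a Lipschitz image of a subset of $\mathbb R^{2d-2}$, which is null in $\mathbb R^{2d-1}$. Take the union over $j$ and the rationals, and apply Fubini's theorem. For almost every $(a_{jl})$, no profile along a nondegenerate side is constant, which proves (3). ∎

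The proof of Theorem 3.1 uses three lemmas. The first is a uniform deviation bound of a standard type (compare Wager and Walther, 2015). Put

$$\rho=\frac{(\log n)^2}{\sqrt n},\qquad v=\frac{(\log n)^7}{n}.$$

For a sample of size $n$, let $\mu_n(A)=n^{-1}\sum_i\mathbf 1_{\mathbf X_i\in A}$ and $\nu_n(A)=n^{-1}\sum_iY_i\mathbf 1_{\mathbf X_i\in A}$. Let $\mathcal E$ be the event that $\max_i|Y_i|\le\log n$ on $\mathcal D_n$ and that, for both $\mathcal D_n$ and the resample,

$$
|\mu_n(A)-\mu(A)|+\Big|\nu_n(A)-\int_Am\,d\mu\Big|\le\rho\sqrt{\mu(A)}+\rho^2\quad\text{for all boxes }A.\tag{4}
$$

Each tree has its own event $\mathcal E$, which does not depend on the offered sets.

**Lemma 1.** *Under (H1), $\mathbb P(\mathcal E^c)\le\exp(-c\log^2n)$. On $\mathcal E$, the following hold.*

*(a) Every box satisfies $N(A)<2n\max(\mu(A),v)$. Uniformly over the boxes with $\mu(A)\ge v$, we have $N(A)=(1+o(1))\,n\mu(A)$ and $\bar Y(A)=m_A+o(1)$.*

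*(b) Every cell $A$ of level less than $k$ with $\mu(A)\ge v$ is cut. If $Q$ is the offered set, the chosen cut $(j,t)$ satisfies*

$$G(A,j,t)\ge\max_{i\in Q}G_i(A)-\frac{C(\log n)^3}{\sqrt{n\mu(A)}}.$$

**Proof.** First let $A$ be one of the at most $(n+1)^{2d}$ boxes with endpoints on the grid of mesh $1/n$. Let $g$ be $\mathbf 1_A(\mathbf x)$ or $\mathbf 1_A(\mathbf x)\,y\,\mathbf 1_{|y|\le\log n}$. Then $|g|\le\log n$ and $\mathbb Eg^2\le\mu(A)\log^2n$. By Bernstein's inequality, the mean of $g$ over $\mathcal D_n$ is within $(\rho\sqrt{\mu(A)}+\rho^2)/10$ of $\mathbb Eg$, except with probability $\exp(-c\log^2n)$.

On this event the empirical mass of $A$ is at most $2\mu(A)+2\rho^2$. A second application of Bernstein's inequality, given $\mathcal D_n$, gives the same bound between the bootstrap mean and the sample mean. The truncation changes $\mathbb Eg$ by at most $\exp(-c\log^2n)$, and it affects some observation with probability at most $\exp(-c\log^2n)$.

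An arbitrary box exceeds a grid box, possibly empty, by a subset of $2d$ grid slabs of width $1/n$. Each slab has mass $O(1/n)$. Except with probability $\exp(-c\log^2n)$, it contains at most $2\log^2n$ points of either sample. The slabs thus contribute $O(\log^3n/n)=o(\rho^2)$ to (4). A union bound proves the first assertion.

Part (a) follows from (4), since $\rho^2=o(v)$. For (b), a box of mass at least $v$ can be divided into two boxes of equal mass. By (4) both contain resampled points, so the cell is cut.

Let $\Delta=\sqrt{\mu(A)}\,G(A,j,t)$. Let $\Delta_n$ be its version on the resample, set to zero if a child is empty. CART maximizes $\Delta_n$, so it suffices to show that $|\Delta_n-\Delta|\le C\rho\log n$ for all cuts. Let $s=\min(\mu(L),\mu(R))$, and note that $\mu(L)\mu(R)/\mu(A)\le s$.

If $s\ge16\rho^2$, the three masses have relative error at most $2\rho/\sqrt s\le1/2$, and the two means have error at most $C\rho/\sqrt s$. Hence $|\Delta_n-\Delta|\le C\rho$. If $s<16\rho^2$, the smaller child has empirical mass at most $21\rho^2$, so both $\Delta$ and $\Delta_n$ are at most $C\rho\log n$. ∎

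The second lemma is deterministic. This matters because the weights in (2) can concentrate on exponentially rare trees.

**Lemma 2.** *Assume (H1). For every $g_0>0$ there is an integer $J\ge1$ such that, in any nested sequence of boxes obtained by successive cuts, fewer than $J$ cuts have $G\ge g_0$.*

**Proof.** The functions $f$ and $mf$ are uniformly continuous, and $f$ is bounded away from zero. So the profiles of all boxes share one modulus of continuity. Since $m_L$ and $m_R$ are averages of the profile, a cut with $G\ge g_0$ can only be made along a side of length at least some $\delta>0$.

Such a cut also leaves a fraction at least $g_0^2/(4\|m\|_\infty^2)$ of the mass in each child. Since $f$ is bounded above and below, it shortens the side by a factor at most $1-c$, whichever child is kept. Each coordinate can therefore receive only a bounded number of these cuts. ∎

The third lemma is needed only at the threshold. Its first step is an estimate of Solyanik (1993) for the strong maximal function (see also Hagelstein and Parissis, 2014), whose short proof we include. We write $|\cdot|$ for Lebesgue measure.

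**Lemma 3.** *Let $0<\lambda<1$. Let $(A_\alpha)$ be finitely many boxes in $[0,1]^d$, with weights $\omega_\alpha\ge0$ and measurable subsets $S_\alpha\subset A_\alpha$ such that $|S_\alpha|\le\lambda^2|A_\alpha|$. Put $W=\sum\omega_\alpha\mathbf 1_{A_\alpha}$ and $W'=\sum\omega_\alpha\mathbf 1_{S_\alpha}$. Then, for every $t>0$,*

$$\big|\{t<W\le2t,\ W'\ge W/2\}\big|\le4\lambda+2d\lambda^{1/d}.$$

**Proof.** Let $O=\{W>2t\}$. Call $A_\alpha$ *heavy* if $|A_\alpha\setminus O|<\lambda|A_\alpha|$, and let $U$ be the union of the heavy boxes. We first show that $|U\setminus O|\le2d\beta$, where $\beta=\lambda^{1/d}$.

For a set $V$, let $H_j(V)$ be the union of $V$ and of all segments in the cube, parallel to the $j$-th axis, in which $V^c$ occupies a proportion less than $\beta$. Any finite family of intervals has a subfamily with the same union and overlap at most two. Applying this on each line gives $|H_j(V)\setminus V|\le2\beta$.

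Let $A$ be heavy. By Markov's inequality, the segments that cross $A$ along the first axis and do not lie in $H_1(O)$ form a proportion less than $\beta^{d-1}$ of all such segments. Repeating the argument in each slice $\{x_1=\text{const}\}$ gives $A\subset H_d\circ\dots\circ H_1(O)$. This proves the bound on $|U\setminus O|$.

The boxes that are not heavy satisfy

$$\sum\omega_\alpha|S_\alpha|\le\lambda\sum\omega_\alpha|A_\alpha\setminus O|\le\lambda\int_{O^c}W\le2t\lambda .$$

The set in the statement is disjoint from $O$. At its points outside $U$, these boxes alone contribute at least $t/2$ to $W'$. By Markov's inequality, such points have measure at most $4\lambda$. ∎

**Proof of Theorem 3.1.** Fix $\varepsilon>0$. Call a cell $A$ *rough* if $\mathcal E$ holds for its tree, $\mu(A)\ge v$ and $\operatorname{osc}(A)\ge\varepsilon$. All ancestors of a rough cell are rough. We often omit the argument $\mathbf x$.

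*Step 1: rough leaves are rare.* Let $j(A)$ be the first coordinate maximizing $G_j(A)$. Say that level $u$ is a *hit* if $j(A_u)\in Q_u$. Let $\mathcal F_u$ be generated by the data, the resample and the sets offered at levels less than $u$. Given $\mathcal F_u$, the levels $u,u+1,\dots$ are hits independently, each with probability $1-p$.

By (H2), there is $g_0>0$ such that $G_{j(A)}(A)\ge2g_0$ for all rough cells. By Lemma 1(b), a hit at a rough cell produces a cut with $G\ge2g_0-C/\sqrt{\log n}\ge g_0$. With $J$ as in Lemma 2, it follows that

$$
\text{if }A_u\text{ is rough, fewer than }J\text{ of the levels }0,\dots,u-1\text{ are hits.}\tag{5}
$$

The probability that $L$ given levels contain fewer than $J$ hits is at most

$$(L+1)^J\,p^{L-J}.\tag{6}$$

When $p=0$, we use this bound only for $L>J$.

*Step 2: reduction to the weight of the rough leaves.* By Jensen's inequality, the squared error of (2) is at most the average of $(\bar Y(A_k)-m(\mathbf x))^2$ with weights proportional to $N(A_k)^\gamma$. We divide the trees into three classes.

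The trees for which $\mathcal E$ fails contribute at most $n^\gamma\langle\mathbf 1_{\mathcal E^c}\rangle(\max_i|Y_i|+\|m\|_\infty)^2$. The expectation of this quantity tends to zero, by Lemma 1 and the Cauchy–Schwarz inequality.

Next consider the trees for which $\mathcal E$ holds and $N<2nv$. Since $N^\gamma$ is nondecreasing in $N$, their total normalized weight is at most

$$\langle\mathbf 1_{N<2nv}\rangle\le\langle\mathbf 1_{\mathcal E^c}\rangle+\langle\mathbf 1_{\mu(A_k)<3v}\rangle .$$

A tree has at most $2^k$ leaves, so the last term has $\mu$-integral at most $3v2^k$. The squared errors are at most $4\log^2n$. This class therefore contributes at most $12\cdot2^k(\log n)^9/n+o(1)$ to the risk.

The remaining trees have $\mu(A_k)\ge v$ and $\bar Y(A_k)=m_{A_k}+o(1)$. Their error is bounded, and it is at most $\varepsilon+o(1)$ unless the leaf is rough. Since $\varepsilon$ is arbitrary, it is enough to prove that

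$$
R(\mathbf X)\to0\ \text{in probability},\qquad\text{where }R=\frac{\langle N(A_k)^\gamma\mathbf 1_{A_k\text{ rough}}\rangle}{\langle N(A_k)^\gamma\rangle}\le1 .\tag{7}
$$

For $\gamma=0$, this follows from (5) and (6). In case (iii), these give $\mathbb P(R>0)\le M(k+1)^Jp^{k-J}\to0$. From now on, let $\gamma>0$ and put

$$
Z=2^{\gamma k}\langle\mu(A_k)^\gamma\rangle,\qquad B_u=2^{\gamma u}\langle\mu(A_u)^\gamma\mathbf 1_{A_u\text{ rough}}\rangle .
$$

The integral of $1/\mu(A_k(\mathbf x))$ with respect to $\mu$ is the number of leaves. Jensen's inequality therefore gives

$$\int Z^{-1/\gamma}\,d\mu\le1,\tag{8}$$

so $1/Z(\mathbf X)$ is bounded in probability. By Lemma 1(a),

$$\langle N(A_k)^\gamma\rangle\ge(n/2)^\gamma\big(2^{-\gamma k}Z-v^\gamma-\langle\mathbf 1_{\mathcal E^c}\rangle\big).$$

The last two terms are negligible in probability compared with $2^{-\gamma k}$. Hence $R\le CB_k/Z$ with probability tending to one. It remains to show that $B_k/Z\to0$ in probability.

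In case (i) we have $2^\gamma p<1$. Then (5) and (6) give $\mathbb EB_k\le2^{\gamma k}(k+1)^Jp^{k-J}\to0$, and (8) finishes the proof.

In case (ii) we have $p=2^{-\gamma}$ and $M=\infty$, and the same bound gives only $B_u\le C(u+1)^J$. We condition on $\mathcal D_n$, so that $\Theta$ takes finitely many values. Put

$$\ell=\big\lfloor k^{1/(J+1)^J}\big\rfloor,\qquad W=\sum_{u=0}^{k-\ell}B_u\le C(k+1)^{J+1}.$$

We may assume that $\ell\ge J+2$. We shall compare both $B_k$ and $Z$ with $W$.

*Step 3: $B_k$ is much smaller than $W$.* Let $L_i=\ell^{(J+1)^i}$ for $0\le i\le J$, so that $L_J\le k$. Consider the $J$ disjoint windows

$$I_i=\{k-L_{i+1},\dots,k-L_i-1\},\qquad0\le i<J .$$

By (5), if $A_k$ is rough, some window contains no hit.

Fix $i$ and $u\in I_i$, and suppose that $A_k$ is rough and $I_i$ contains no hit. Then $A_u$ is rough, the levels $u,\dots,k-L_i-1$ contain no hit, and the last $L_i$ levels contain fewer than $J$ hits. Given $\mathcal F_u$, the last two requirements have probability at most $(L_i+1)^Jp^{k-u-J}$. Since $\mu(A_k)\le\mu(A_u)$ and $2^\gamma p=1$, we obtain

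$$
2^{\gamma k}\,\mathbb E_\Theta\big[\mu(A_k)^\gamma;\ A_k\text{ rough, no hit in }I_i\big]\le p^{-J}(L_i+1)^JB_u .
$$

Average this over the $L_i^{J+1}-L_i$ values of $u\in I_i$, and then sum over $i$. At every point $\mathbf x$, this gives

$$B_k\le CW/\ell .\tag{9}$$

*Step 4: $Z$ is rarely much smaller than $W$.* Put $\pi=(1-p)^J$ and $\xi=\ell^{-1/(2\gamma)}$. Given $\mathcal F_u$ with $u\le k-\ell$, associate with each cell $A$ of level $u$ the set

$$
S=\Big\{\mathbf x\in A:\ \mathbb P_\Theta\big[\mu(A_k(\mathbf x))<\xi2^{u-k}\mu(A)\mid\mathcal F_u\big]>\pi/2\Big\}.
$$

The cell $A$ contains at most $2^{k-u}$ leaves. Those of mass less than $\xi2^{u-k}\mu(A)$ have total mass at most $\xi\mu(A)$. By Markov's inequality, $\mu(S)\le2\xi\mu(A)/\pi$, and so $|S|\le C\xi|A|$.

With conditional probability $\pi$, the levels $u,\dots,u+J-1$ are all hits. In that case $A_{u+J}$ is not rough, by (5). Thus, for $\mathbf x\in A\setminus S$,

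$$
\mathbb E_\Theta\big[\mu(A_k)^\gamma\mathbf 1_{A_{u+J}\text{ not rough}}\mid\mathcal F_u\big]\ge\frac\pi2\big(\xi2^{u-k}\mu(A)\big)^\gamma .\tag{10}
$$

Define

$$W'(\mathbf x)=\sum_{u=0}^{k-\ell}2^{\gamma u}\,\mathbb E_\Theta\big[\mu(A_u)^\gamma;\ A_u\text{ rough},\ \mathbf x\in S\big],$$

where $S$ is the set associated with $A_u$. Multiply (10) by $2^{\gamma k}\mathbf 1_{A_u\text{ rough}}$, take expectations, and sum over $u$. Along any path, at most $J$ values of $u$ have $A_u$ rough and $A_{u+J}$ not rough. Therefore

$$JZ\ge\frac\pi2\,\ell^{-1/2}\,(W-W').\tag{11}$$

The pair $(W,W')$ has the form required in Lemma 3, with $\lambda^2=C\xi$. Apply that lemma for $t=1,2,4,\dots$. Only $O(\log k)$ values are needed, because $W\le C(k+1)^{J+1}$. We obtain

$$\mu\{W>1,\ W'\ge W/2\}\le C\,\xi^{1/(2d)}\log k .$$

The right side is deterministic, and it tends to zero because $\ell$ grows like a power of $k$.

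Outside this set there are two possibilities. If $W\le1$, then (9) gives $B_k/Z\le C/(\ell Z)$. If $W'<W/2$, then (9) and (11) give $B_k/Z\le C\ell^{-1/2}$. Together with (8), this proves that $B_k/Z\to0$ in probability, and hence (7). ∎

The proof of Theorem 4.1 requires one computation about the cuts of the function $t^+$.

**Lemma 4.** *Let $0<\delta\le1$. Let $g(t)$ be the value of $G$ for a cut at $t$, when the covariate is uniform on $[-1,\delta]$ and the profile is $t^+$. Then $\sup g\ge\delta^{3/2}/4$. Moreover, there is an absolute constant $c_0<1$ such that $g(t)\le c_0\sup g$ for all $t\le\delta/3.1$.*

**Proof.** Put $h=1+\delta$. The mean of the profile is $\delta^2/(2h)$, and

$$g(t)^2=\frac{1}{(1+t)(\delta-t)}\Big(\int_t^\delta\Big(y^+-\frac{\delta^2}{2h}\Big)dy\Big)^2 .$$

It follows that

$$
g(t)^2=\frac{\delta^4(1+t)}{4h^2(\delta-t)}\quad(t\le0),\qquad
g(s\delta)^2=\frac{\delta^3(1-s)(s+1/h)^2}{4(1+s\delta)}\quad(0\le s<1).
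$$

So $g$ increases on $[-1,0]$, and $g(0)\ge\delta^{3/2}/4$. For $0\le s\le1/3$, we have $(1+sh)(1+s)\le(1+s)^2(1+s\delta)\le2(1+s\delta)$. Hence

$$
\frac{d}{ds}\log g(s\delta)^2=\frac{1-3s}{1-s^2}+\frac{2\delta}{(1+sh)(1+s)}-\frac{\delta}{1+s\delta}\ \ge\ 1-3s .
$$

Thus $g$ increases up to $\delta/3$. Integrating the last inequality from $1/3.1$ to $1/3$ gives the second assertion. ∎

**Proof of Theorem 4.1.** Assumption (H1) is clear, since $y$ and $w(y)$ integrate to zero on $[-1,1]$. Model 2 is additive, so it satisfies (H2). In Model 1, the first profile is nonconstant whenever the first side is nondegenerate. If that side is degenerate, $m$ is additive on the box. Thus (3) holds, and so does (H2).

In Model 2, put $a=1/6$. In both models we then have $k\le(q/5)\log_2n$ and $p^k\ge n^{-a\gamma}$. Fix

$$\mathbf x\in\mathcal R=[1/2,1]\times[-1,-1/2]^{d-1}.$$

Let $\tau$ be the first level $u<k$ with $1\in Q_u(\mathbf x)$, and put $\tau=k$ if there is none. Then $\mathbb P_\Theta(\tau=u)\le p^u$ and $\mathbb P_\Theta(\tau=k)=p^k$.

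In the first three steps we work on $\mathcal E$. We call the chosen cut $(j,t)$ *nearly optimal* if $G(A,j,t)\ge(1-o(1))\,G_j(A)$. This holds whenever the error term in Lemma 1(b) is negligible compared with $\max_{i\in Q}G_i(A)$.

*Step 1: before the first coordinate is offered.* We claim that, for $u\le\tau$,

$$
A_u=[-1,1]\times\prod_{j=2}^d[-1,\delta_j],\qquad0<\delta_j\le1,\qquad\prod_j\delta_j\ge3.1^{-u}.\tag{12}
$$

This is true at the root. In both models, $(X_2,\dots,X_d)$ is uniform and

$$\mathbb E[Y\mid X_2,\dots,X_d]=-\kappa_0\sum_{j\ge2}X_j^+,$$

where $\kappa_0=1$ in Model 1 and $\kappa_0=\eta/3$ in Model 2. A cell $A$ of the form (12) therefore satisfies

$$\mu(A)\ge2^{1-d},\qquad m_A\le0,\tag{13}$$

and its profile along each $j\ge2$ is $-\kappa_0t^+$ plus a constant.

Suppose that (12) holds at some level $u<\tau$. One of the $q$ offered coordinates has $\delta_j\ge3.1^{-k/q}$. By Lemma 4, this coordinate satisfies

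$$G_j(A_u)\ge c\,3.1^{-3k/(2q)}\ge c\,n^{-0.49}.$$

So the chosen cut is nearly optimal. By Lemma 4 again, it lies in $(\delta_j/3.1,\delta_j)$, where $j$ is now the chosen coordinate. The point $\mathbf x$ goes to the left child, and (12) holds at level $u+1$.

*Step 2: the cut at level $\tau<k$.* For $j\ge2$ we have $G_j(A_\tau)\le\kappa_0/2$. Along the first coordinate,

$$G(A_\tau,1,t)=b\,\sqrt{1-t^2}/2 .$$

Here $b\ge2(d-1)$ is constant in $t$ in Model 1, and $b=1+O(\eta d)$ uniformly in $t$ in Model 2. By Lemma 1(b), if $\eta$ is small enough, the cut is made along the first coordinate at a position in $[-1/10,1/10]$. The first side of every later cell containing $\mathbf x$ thus has its centre $c_1$ in $[1/5,1]$.

*Step 3: after level $\tau$.* Let $A$ be such a later cell, with side lengths $h_1,\dots,h_d$. In Model 1, the first profile is linear with slope at least $d-1$. The profile along $j\ge2$ has slope $-(c_1+\mathbf 1_{t>0})$.

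In Model 2, the first profile is the identity. For $j\ge2$, the density of $(X_1,X_j)$ on $A$ is proportional to

$$F(y,t)=1-\eta\big[w(y)(t+\beta)+y(t^++\alpha)\big],$$

where $\alpha$ and $\beta$ depend on the other sides and are at most $d$ in absolute value. Let $\bar F(t)$ be the average of $F(\cdot,t)$ over the first side. For $y$ uniform on that side, $\operatorname{Var}(y)=h_1^2/12$ and $\operatorname{Cov}(y,w(y))=c_1h_1^2/12$. The profile along $j$ is therefore

$$c_1-\frac{\eta h_1^2}{12}\cdot\frac{c_1(t+\beta)+t^++\alpha}{\bar F(t)} .$$

Its slope is $-(\eta h_1^2/12)\,(c_1+\mathbf 1_{t>0}+O(\eta d))$. For $\eta$ small, the last factor lies in $[1/10,3]$, and it is Lipschitz on $t<0$, uniformly in $A$.

Now express the $j$-th profile as a function of the conditional quantile of $X_j$ in $A$. Since $f$ is Lipschitz and bounded away from zero, the formulas above show that this function is monotone. Its absolute slope lies in an interval $[\kappa_j,\Lambda_j\kappa_j]$, with the following bounds.

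- We always have $\Lambda_j\le C$.
- If $h_j\le1/2$, then $\Lambda_j\le1+Ch_j$. For $j\ge2$, this uses that such a side contains $x_j\le-1/2$ and so does not cross zero.
- We have $\kappa_j\ge ch_j$ in Model 1. In Model 2, $\kappa_1\ge ch_1$ and $\kappa_j\ge ch_1^2h_j$ for $j\ge2$.

A cut leaving a fraction $P$ of the mass on its left then satisfies

$$
\frac{\kappa_j}2\sqrt{P(1-P)}\le G(A,j,t)\le\frac{\Lambda_j\kappa_j}2\sqrt{P(1-P)} .\tag{14}
$$

In Model 1, one of the $q$ offered sides has length at least $2\mu(A)^{1/q}$, so $\max_{j\in Q}G_j(A)\ge c\mu(A)^{1/q}$. In Model 2, every $G_j(A)$ is at least $c\mu(A)^2$. Recall that $a<q/(q+2)$ in the first model and $a<1/5$ in the second. Lemma 1(b) therefore shows that the chosen cut is nearly optimal as long as $\mu(A)\ge n^{-a}$. By (14), it satisfies

$$4P(1-P)\ge(1-o(1))\,\Lambda_j^{-2}.\tag{15}$$

Since $p>2^{-\gamma}$, we can fix $\zeta\in(1/2,1)$ with $\zeta^\gamma<p$. By (15), there is $h_0>0$ such that cuts along sides shorter than $h_0$ have $\max(P,1-P)\le\zeta$. Also by (15), every cut shortens its side by a factor at most $1-c$. So only a bounded number of cuts are made along sides of length at least $h_0$. We conclude that, on $\mathcal E$,

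$$\mu(A_k)\le\max\big(n^{-a},\,C\zeta^{k-\tau}\big).\tag{16}$$

*Step 4: the weights.* By (16) and Lemma 1,

$$
\mathbb E\big\langle(N(A_k)/n)^\gamma\big\rangle\le\mathbb P(\mathcal E^c)+Cn^{-a\gamma}+C\sum_{u=0}^kp^u\zeta^{\gamma(k-u)}\le Cp^k .
$$

Hence, for a constant $C_1$, we have $\langle(N(A_k)/n)^\gamma\rangle\le C_1p^k$ with probability at least $3/4$.

The proportion $\langle\mathbf 1_{\tau=k}\rangle$ equals $p^k$ if $M=\infty$. Otherwise it is a binomial proportion with $Mp^k\to\infty$. In both cases it is at least $p^k/2$ with probability tending to one. With probability tending to one, we also have $\max_i|Y_i|\le\log n$ and $\langle\mathbf 1_{\mathcal E^c}\rangle\le n^{-\gamma}=o(p^k/\log n)$. All these events hold together with probability at least $1/2$, and we work on their intersection.

By (13) and Lemma 1(a), the trees with $\tau=k$ for which $\mathcal E$ holds have $N(A_k)\ge2^{-d}n$ and $\bar Y(A_k)\le o(1)$. They contribute at least $cp^k$ to $\langle(N(A_k)/n)^\gamma\rangle$. They therefore carry at least a fixed fraction $c_2>0$ of the weight in (2).

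Let $m^*=\max m>0$. Any other tree for which $\mathcal E$ holds and $\mu(A_k)\ge v$ has $\bar Y(A_k)\le m^*+o(1)$. The remaining trees contribute to (2) at most

$$Cp^{-k}\big((2v)^\gamma+n^{-\gamma}\big)\log n=o(1).$$

Thus, uniformly in $\mathbf x\in\mathcal R$, with probability at least $1/2$,

$$m^{(\gamma)}_{M,n}(\mathbf x)\le(1-c_2)\,m^*+o(1).$$

In both models, $m$ attains the value $m^*$ at the corner $(1,-1,\dots,-1)$ of $\mathcal R$. The set $\{\mathbf x\in\mathcal R:m(\mathbf x)>(1-c_2/2)m^*\}$ therefore has positive mass, independent of $n$. At each of its points, the error exceeds $c_2m^*/4$ with probability at least $1/2$. This proves the theorem. ∎

**Proof of Corollary 4.2.** The forest $m^{(0)}_{\infty,n}$ is consistent by Theorem 3.1(i), so (a) and (b) are equivalent. Parts (i) and (ii) of that theorem show that (c) implies (a). If (c) fails, then $q<d$, so $d\ge2$, and Theorem 4.1(ii) shows that (a) fails. ∎
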